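# The Cost of Dimension in Convex Decreasing Consensus: Round Bounds for Continuous Anonymous Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-consensus brings scalars to exact agreement in $D$ rounds on a network of diameter $D$. It is anonymous, it is continuous in the data, and each node moves within the convex hull of its in-neighbors' states. We show that no deterministic algorithm with these three properties keeps this speed in high dimension, whatever memory and side messages it uses. On the directed ring with a prime number $n\ge7$ of nodes and states in $\mathbb R^d$, the optimal number of rounds is $\Theta(nd)$ for exact consensus and $\Theta(n\min\{d^{1/3},n\})$ for halving the Euclidean diameter of the states. In the worst case over digraphs of diameter at most $D$, with $D\ge 6$, it is $\Theta(dD)$ for every relative tolerance $0<\varepsilon\le e^{-d}$. The lower bounds apply a Borsuk–Ulam theorem to the turning angles of a shrinking polygon.

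## I. Introduction

Many consensus algorithms move each agent to a convex combination of the states it receives. Examples are row stochastic updates, ratio consensus [4], and the nonlinear rules of [2], [3]. Melbourne, Saraswat, Khatana, Patel and Salapaka [1] call an algorithm *convex decreasing* when the convex hulls of its states are nested, and they use this property to stop vector consensus in finite time. Their criteria detect that agreement has been reached. This article asks how soon it can be reached.

For scalars, taking the maximum over in-neighbors gives agreement in $D$ rounds. For vectors there are four natural ways to finish in $D$ rounds, and each gives something up.

- The coordinatewise maximum leaves the convex hull.
- The lexicographic maximum is discontinuous in the data.
- Copying a leader's value requires a distinguished node.
- The nodes can run the hull algorithm of [1] and then jump to the center of the smallest enclosing ball. The jump can leave the hull of the neighbors' states.

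We prove that one of these losses is unavoidable in high dimension, and we quantify the delay when none is accepted.

Multidimensional consensus under a convex hull constraint is studied in [5]–[8]. In non-split networks, contraction rates independent of $d$ are available [6], and the lower bounds of [8] already hold for scalars. Olshevsky and Tsitsiklis [9] prove a quadratic lower bound for averaging on a line, for smooth, memoryless, time-invariant rules. Obstructions to finite-time convergence are known for a family of scalar rules [10] and for stochastic matrices with positive diagonals [11]. Minimal polynomial methods [12] finish in finite time, but they extrapolate. We know of no earlier lower bound for fault-free consensus that grows with $d$ on a fixed network when messages are unrestricted.

Symmetry arguments for anonymous networks go back to Angluin [13]. The conflict between continuity and anonymity is familiar from social choice [14], and topological lower bounds for algorithms appear in [15], [16]. Our symmetry breaking adapts a construction of Lindenstrauss [17] from topological dynamics, where such *markers* have been related to Borsuk–Ulam indices [18].

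*Statement of contribution:* All results concern deterministic anonymous algorithms that move within local convex hulls. Items 1–3 also assume continuity.

1. On prime directed rings we prove a lower bound for every dimension and every tolerance up to $1/2$. It allows nonlinear, time-varying rules with unlimited memory and side messages.
2. On the same rings we match the bound for exact consensus and for halving. The halving time passes from order $n$ to order $n^2$ as the cube root of the dimension.
3. On every strongly connected digraph, a memoryless time-varying rule reaches any prescribed positive tolerance in $dD$ rounds. This order is worst-case optimal for tolerances at most $e^{-d}$.
4. We bound from below the discontinuities of faster algorithms, and show that a dependence on $d$ persists with two-way links.

Section II gives the model and the main theorems. Section III proves the lower bound, and Sections IV–VI prove the upper bounds. Section VII contains the results of item 4, and Section VIII concludes.

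## II. Definitions and Problem Statement

### A. Definitions and Notations

Let $\mathcal G$ be a strongly connected digraph. The in-neighborhood $N_i^-$ of node $i$ contains $i$. Norms are Euclidean, and constants in $O,\Omega,\Theta$ are absolute.

**Definition 1** (Network State). A state is a family $x=(x_i)$ of vectors in $\mathbb R^d$, one for each node. Its diameter is $\operatorname{diam}(x)=\max_{i,j}\|x_i-x_j\|$. It is a *consensus* state if the diameter is zero.

**Definition 2** (Anonymous Algorithm). All nodes run the same deterministic program in synchronous rounds and have no identifiers. In each round a node broadcasts a message and receives the multiset of its in-neighbors' messages. The program may depend on $\mathcal G$, $d$ and the tolerance. Memory and messages are unrestricted and may contain real numbers. Node $i$ has input $x_i(0)$ and holds a designated vector $x_i(t)$ after round $t$.

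**Definition 3** (Admissible Algorithm). An anonymous algorithm is admissible if every map $x(0)\mapsto x(t)$ is continuous and
$$x_i(t+1)\in co\{x_j(t):j\in N_i^-\}.\tag{1}$$

Condition (1) makes the algorithm convex decreasing, and both examples in [1] satisfy it. It also holds for every distributed update $\phi$ in the sense of [1] with $co(\phi(x))\subseteq co(x)$ for all $x$. To see this, replace the entries outside $N_i^-$ by $x_i$, which does not change $\phi(x)_i$. Note that (1) restricts how the states move, and not what the nodes know.

**Definition 4** (Consensus Time). $T(\mathcal G,d,\varepsilon)$ is the least $T$ for which some admissible algorithm has $\operatorname{diam}x(T)\le\varepsilon\operatorname{diam}x(0)$ on all inputs.

Let $\mathcal C_n$ be the directed ring on $\mathbb Z_n$, with $N_j^-=\{j-1,j\}$.

**Theorem II.1.** *There are absolute constants $c,C>0$ such that for every prime $n\ge7$, every $d\ge1$ and every $0\le\varepsilon\le1/2$, with $\lambda=\ln(1/\varepsilon)\le\infty$,*
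$$c\,n\min\{d,\ d^{1/3}\lambda^{2/3},\ n\lambda\}\ \le\ T(\mathcal C_n,d,\varepsilon)\ \le\ C\,n\min\{d,\ d^{1/3}\lambda,\ n\lambda\}.$$
*In particular,*
$$T(\mathcal C_n,d,0)=\Theta(nd),\qquad T(\mathcal C_n,d,\tfrac12)=\Theta\big(n\min\{d^{1/3},n\}\big).$$

**Theorem II.2.** *If $\mathcal G$ has diameter at most $D$ and $\varepsilon>0$, then $T(\mathcal G,d,\varepsilon)\le dD$. For $D\ge6$ and $0<\varepsilon\le e^{-d}$, the maximum of $T(\mathcal G,d,\varepsilon)$ over such graphs is $\Theta(dD)$.*

### B. The Directed Ring

From now on $n\ge7$ is prime. Write $\omega=e^{2\pi\mathrm i/n}$, $(\sigma x)_j=x_{j+1}$ and $\hat x_k=\sum_jx_j\omega^{-jk}$. The shift $\sigma$ multiplies $\hat x_k$ by $\omega^k$. By anonymity, the map $x(0)\mapsto x(t)$ commutes with $\sigma$.

View a state as a closed polygon, with *sides* $e_j=x_j-x_{j-1}$ and perimeter $\operatorname{per}(x)=\sum_j\|e_j\|$. Then
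$$2\operatorname{diam}(x)\le\operatorname{per}(x)\le n\operatorname{diam}(x).$$
By (1), a round has the form $x_j'=(1-\alpha_j)x_j+\alpha_jx_{j-1}$ with $\alpha_j\in[0,1]$. Hence
$$e_j'=(1-\alpha_j)e_j+\alpha_{j-1}e_{j-1}.\tag{2}$$
Equation (2) is the transition rule of a *token* that moves from side $j$ to side $j+1$ with probability $\alpha_j$. After several rounds,
$$e_i'=\sum_jb_{ij}e_j,\qquad b_{ij}\ge0,\qquad\sum_ib_{ij}=1,\tag{3}$$
where $b_{ij}$ is the probability that a token started at $j$ ends at $i$. In particular, the perimeter never increases.

**Lemma II.1.** *Let $\mu\ge0$ on $\mathbb Z_n$ have total mass $|\mu|$, and let $\hat\mu_1=\dots=\hat\mu_K=0$. Then any $L\le n$ consecutive points have mass at most $|\mu|\big(\frac{L-1}n+\frac1{K+1}\big)$.*

*Proof.* By Selberg's theorem [19, Ch. 1], the indicator of a closed arc $I\subset\mathbb R/\mathbb Z$ is majorized by a real trigonometric polynomial of degree at most $K$ with mean $|I|+1/(K+1)$. Integrate it against $\mu$, placed at the points $j/n$. ∎

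## III. A Topological Lower Bound

We use a regular polygon in a complex line of $\mathbb R^d$ as the input. To shrink it quickly, an algorithm must concentrate its turning on short stretches of the ring. We show that the line can be chosen to prevent this at many prescribed times.

**Definition 5** (Convex Polygon). A polygon $z\in\mathbb C^n$ is convex if there is a nondecreasing real sequence $(\varphi_j)_{j\in\mathbb Z}$ with $\varphi_{j+n}=\varphi_j+2\pi$ and $e_j=|e_j|e^{\mathrm i\varphi_j}$. Let $M(z)$ be the set of the resulting *turning sequences* $\tau_j=\varphi_{j+1}-\varphi_j$.

Sides of length zero are allowed, so $M(z)$ need not be a single point.

**Lemma III.1.** *Let $z$ be convex.*

1. *$M(z)$ is a convex set, and $M$ has a closed graph.*
2. *Every round takes $z$ to a convex polygon.*
3. *$\operatorname{per}(z)\le\pi\operatorname{diam}(z)$.*
4. *Suppose that for some $\tau\in M(z)$ every $L$ consecutive terms sum to at most $2\theta<\pi$. Then any $L$ rounds give a polygon $z'$ with $\operatorname{per}(z')\ge\cos\theta\operatorname{per}(z)$.*

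*Proof.* For closedness, normalize $\varphi_0\in[0,2\pi]$ and pass to a subsequence. The other claims are trivial for constant $z$, so assume that some side $e_{j_0}$ is nonzero.

1) Take two sequences $\varphi,\varphi'$ for $z$, normalized to agree at $j_0$. At a nonzero side $j\in(j_0,j_0+n)$ they can differ only if one equals $\varphi_{j_0}$ and the other equals $\varphi_{j_0}+2\pi$. By monotonicity all nonzero sides would then have the same direction, contradicting $\sum_je_j=0$. So the sequences agree on nonzero sides, and their convex combinations also satisfy Definition 5.

2) Every $\tau_j$ is at most $\pi$, since otherwise the sides would lie in a sector of angle less than $\pi$ and could not sum to zero. By (2), $e'_j$ has an argument $\varphi'_j\in[\varphi_{j-1},\varphi_j]$. These arguments are nondecreasing.

3) For each angle $\beta$, the numbers $|e_j|\cos(\varphi_j-\beta)$ are nonnegative on one cyclic run and nonpositive on its complement. Their absolute values therefore sum to at most $2\operatorname{diam}(z)$. Average over $\beta$.

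4) In (3), $e_i'$ involves only $e_{i-L},\dots,e_i$, and these lie in a sector of angle $2\theta$. Projecting on its bisector gives $|e'_i|\ge\cos\theta\sum_jb_{ij}|e_j|$. Sum over $i$. ∎

**Lemma III.2.** *Let $S$ be the unit sphere of $\mathbb C^{d'}$ and let $N<d'$. Let $\mathbf U$ be a diagonal $N\times N$ matrix whose diagonal entries are $n$-th roots of unity other than $1$. Let $F$ assign to each $v\in S$ a nonempty convex subset of $\mathbb C^N$. If $F$ has a compact graph and $F(\omega v)=\mathbf UF(v)$, then $0\in F(v)$ for some $v$.*

*Proof.* Since $n$ is prime, $\mathbb Z_n$ acts freely on both unit spheres. Dold's theorem [20] states that there is no continuous equivariant map from a sphere with a free $\mathbb Z_n$-action to one of smaller dimension. So every continuous equivariant $f:S\to\mathbb C^N$ has a zero.

Fix $\delta>0$. Cover $S$ by finitely many open $\delta$-balls with centers $v_k$. Take a subordinate partition of unity $\rho_k$ and points $y_k\in F(v_k)$, and put
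$$f_\delta(v)=\frac1n\sum_{g=0}^{n-1}\sum_k\rho_k(\omega^gv)\,\mathbf U^{-g}y_k.\tag{4}$$
This map is continuous and equivariant, so it has a zero $v_\delta$. Moreover, $f_\delta(v)$ lies in the convex hull of the sets $F(v')$ with $\|v'-v\|\le\delta$.

Let $v_\delta\to v$ along a sequence $\delta\to0$. Fix $\gamma>0$. By compactness of the graph, $F(v')$ lies in the $\gamma$-neighborhood of $F(v)$ for all $v'$ near $v$. That neighborhood is convex, so it contains $0$. Since $\gamma$ is arbitrary and $F(v)$ is closed, $0\in F(v)$. ∎

**Theorem III.1.** *Let $d'=\lfloor d/2\rfloor$, and let $m,B$ be positive integers with $6\le m\le n$ and $mB\le d'$. Put $L=\lceil n/m\rceil$. Every admissible algorithm on $\mathcal C_n$ has a non-consensus input with*
$$\operatorname{diam}x(BL)\ge\frac3\pi\,e^{-40B/m^2}\operatorname{diam}x(0).$$

*Proof.* Regard $\mathbb C^{d'}$ as a subspace of $\mathbb R^d$. For $v\in S$ take the input $x_j(0)=\omega^jv$. By (1) the states remain in $\mathbb Cv$, so $x_j(t)=z_j(t;v)\,v$ with $z(t;v)$ continuous in $v$. By Lemma III.1, every $z(t;v)$ is convex. Replacing $v$ by $\omega v$ shifts the input, so
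$$z(t;\omega v)=\omega^{-1}\sigma z(t;v).\tag{5}$$

Let $F(v)$ be the set of all arrays
$$\big(\hat\tau^{\,b}_k\big)_{0\le b<B,\ 1\le k<m},\qquad\text{where }\tau^b\in M(z(bL;v)).$$
By Lemma III.1, $F$ has nonempty convex values and a compact graph. By (5), replacing $v$ by $\omega v$ shifts the turning sequences, which multiplies entry $(b,k)$ by $\omega^k\ne1$. There are $(m-1)B<d'$ entries. Lemma III.2 gives $v$ and turning sequences for which all the entries vanish.

By Lemma II.1, any $L$ consecutive terms of each $\tau^b$ sum to at most $4\pi/m$. So each block of $L$ rounds retains at least the fraction $\cos(2\pi/m)\ge e^{-40/m^2}$ of the perimeter. Here we used $\cos\theta\ge e^{-\theta^2}$ on $[0,\pi/3]$. The initial perimeter is $2n\sin(\pi/n)\ge6$ and the initial diameter is at most $2$. Part 3 of Lemma III.1 completes the proof. ∎

*Proof of the lower bound in Theorem II.1.* Write $T=T(\mathcal C_n,d,\varepsilon)$. Give one value to $(n-1)/2$ consecutive nodes and another value to the rest. By (1), both values survive $(n-3)/2$ rounds. So $T\ge n/3$, which settles $d=1$.

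Let $d\ge2$, $6\le m\le n$ and $B=\lfloor\min\{d'/m,\lambda m^2/80\}\rfloor$. The factor in Theorem III.1 exceeds $\varepsilon$: this is clear for $\varepsilon=0$, and otherwise $\frac3\pi e^{-\lambda/2}>e^{-\lambda}$. As diameters do not increase, $T\ge Bn/m$. Adding $T\ge n/m$ gives
$$2T\ge n\min\{d'/m^2,\ \lambda m/80\}.$$
Put $y=(d/\lambda)^{1/3}$. Choose $m=6$ if $y\le6$, $m=\lceil y\rceil$ if $6<y\le n$, and $m=n$ if $y>n$. The resulting bounds are $\Omega(nd)$, $\Omega(nd^{1/3}\lambda^{2/3})$ and $\Omega(n^2\lambda)$ respectively. ∎

## IV. Coordinate Based Algorithm for Arbitrary Digraphs

*Proof of Theorem II.2.* Put $\eta=\varepsilon/(D\sqrt d)$ and run $d$ phases of $D$ rounds. In a round of phase $k$, node $i$ computes the diameter $\rho$ of the vectors $x_j$, $j\in N_i^-$, and their largest $k$-th coordinate $h$. If $\rho=0$ it stays. Otherwise it moves to their average with weights proportional to $(x_{j,k}-h+\eta\rho)_+$.

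This rule satisfies (1). It is continuous where $\rho>0$, and (1) gives continuity where $\rho=0$.

Let $\Delta_0=\operatorname{diam}x(0)$. The new $k$-th coordinate is at least $h-\eta\Delta_0$. After phase $k$, every $k$-th coordinate is therefore at most $D\eta\Delta_0$ below the maximum at the start of the phase, and none exceeds that maximum. Later rounds preserve this interval. The final diameter is at most $\sqrt d\,D\eta\Delta_0=\varepsilon\Delta_0$.

For the lower bound, apply Theorem II.1 with $\lambda\ge d$ and the largest prime $n\le D+1$. By Bertrand's postulate, $n>D/2$. ∎

## V. Continuous Symmetry Breaking on the Ring

### A. Plans and Layers

During the first $n-1$ rounds the nodes stay in place and relay the inputs. Node $i$ then knows $\sigma^ix(0)$, so it can compute its own part of any schedule that commutes with $\sigma$.

Besides the *left rounds* of Section II-B we may use *right rounds*, $x_j'=(1-\beta_j)x_j+\beta_jx_{j+1}$. Node $j+1$ computes $x'_j$, and all labels are then rotated by one. Equation (3) still holds, and in a right round a token moves by $0$ or $-1$.

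**Definition 6** (Plan). A plan is a fixed sequence of left and right rounds. Its weights are continuous functions of the non-consensus state at which it starts, and they commute with $\sigma$.

By (1), the states produced by a plan depend continuously on the starting state at consensus states too. So any concatenation of plans is admissible.

The basic operation acts on an arc with nodes numbered $1,\dots,q$, and has a *strength* $s\in[0,1]$. Put $\xi=1+(q-1)s$, and for $1\le j<q$ put
$$\alpha_{j+1}=\frac j{j+1}\min\{1,(\xi-j)_+\},\qquad\beta_j=\frac{\alpha_{j+1}}{j(1-\alpha_{j+1})}.$$
First, for $j=1,\dots,q-1$, node $j+1$ makes a left move with weight $\alpha_{j+1}$. Then, for $j=q-1,\dots,1$, node $j$ makes a right move with weight $\beta_j$. The weights lie in $[0,1]$, are continuous in $s$, and vanish at $s=0$.

Let $r=\lfloor\xi\rfloor$ and $\gamma=\xi-r$. Let $\mathbf P_r$ replace the first $r$ entries by their mean. The operation equals
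$$(1-\gamma)\mathbf P_r+\gamma\mathbf P_{r+1},\tag{6}$$
which is read as $\mathbf P_q$ when $s=1$. Indeed, the left rounds bring the mean $a$ of the first $r$ entries to node $r$, and move entry $r+1$ from $b$ to $b+\frac{\gamma r}{r+1}(a-b)$. The right rounds then give $a+\frac\gamma{r+1}(b-a)$ to each of the first $r$ nodes.

A *layer* performs this operation on disjoint arcs of $q$ nodes, in fewer than $2q$ rounds. Three facts follow from (6).

- **(L1)** A layer preserves the sum of the states.
- **(L2)** Each operation turns at most three zero sides into nonzero ones, namely sides $1$, $r+1$ and $r+2$. At strength $1$ it makes all the interior sides $2,\dots,q$ zero.
- **(L3)** Lift the ring to $\mathbb Z$. In a layer, a token moves by at most $q$, and its mean displacement is zero. It never ends on an interior side of an arc of strength $1$.

For (L3), apply $\mathbf P_r$ to a unit step at side $j\in[1,r+1]$. The token goes to side $1$ with probability $(r+1-j)/r$ and to side $r+1$ otherwise, so its mean position is $j$.

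### B. Markers

We now choose the arcs continuously and symmetrically.

**Lemma V.1.** *Let $m,q$ be positive integers with $260mq\le n$. There is a continuous map $s:\mathbb C^m\setminus\{0\}\to[0,1]^n$ with $s(\omega w)=\sigma s(w)$ such that:*

1. *distinct nodes with $s_j>0$ are more than $q$ apart;*
2. *every arc of $16q+1$ nodes contains a node with $s_j=1$.*

*Proof.* Fix a continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac13,\frac13)$. Let $u\in[0,1]^n$ have $\max_ju_j=1$. Following [17], define
$$\psi_j=\sum_{k=0}^{n-1}\prod_{i=j-k}^j(1-u_i).$$
Then $\psi_j-\psi_{j-1}=1-\delta_j$, where $\delta_j=u_j(\psi_{j-1}+1)\ge0$. With $\rho=q+\frac32$, put
$$(\mathcal M_qu)_j=\chi\big(\operatorname{dist}(\psi_j,\rho\mathbb Z)\big)\Big(1-4\sum_{i=j-q+1}^j\delta_i\Big)_+.$$
The map $\mathcal M_q$ is continuous and commutes with $\sigma$. It has two properties.

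(a) *Nodes in the support of $\mathcal M_qu$ are more than $q$ apart.* Suppose that $j$ and $j-k$ are in the support, with $1\le k\le q$. The second factor forces $\psi_j-\psi_{j-k}\in(\frac34,q]$. The first factor forces this difference to lie within $\frac23$ of $\rho\mathbb Z$, a contradiction.

(b) *Every arc of $8q$ nodes on which $u=0$ contains a node where $\mathcal M_qu=1$.* On the last $2q+5$ nodes of the arc the second factor is $1$. There $\psi$ increases in unit steps over a range longer than $2\rho$. This range contains two consecutive multiples of $\rho$. They differ by a half-integer, so one of them is within $\frac14$ of a value of $\psi$.

Given $w\neq0$, let $u_j$ be proportional to
$$\sum_{k=1}^m|w_k|\Big(1-\frac n{2\pi}\big|\arg(w_k\omega^j)\big|\Big)_+,\qquad\arg\in(-\pi,\pi],$$
and normalize it to have maximum $1$. This vector is continuous and equivariant in $w$, and it has at most $2m$ nonzero entries. It therefore vanishes on an arc of $128q$ nodes. By (b), $u'=\mathcal M_{16q}u$ has maximum $1$. By (a), every arc of $16q+1$ nodes meets the support of $u'$ at most once, and so contains $8q$ consecutive zeros of $u'$. Take $s=\mathcal M_qu'$. ∎

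**Definition 7** (Pass). Let $q=3\ell$. A pass of scale $\ell$ is a sequence of $49$ layers, determined by a vector $s$ from Lemma V.1 and a factor $\vartheta\in[0,1]$. Layer $h\in\{0,\dots,48\}$ acts with strength $\vartheta s_i$ on the arc of $q$ nodes starting at $i+h\ell$, for each $i$ with $s_i>0$. The pass is *full* if $\vartheta=1$.

A pass takes $O(\ell)$ rounds.

**Lemma V.2.** *After a full pass at most $49n/\ell$ sides are nonzero. The displacement of a token during a full pass has variance at least $\ell^2$.*

*Proof.* Given a side $j$, choose $i\in[j-49\ell,j-\ell]$ with $s_i=1$. For some layer $h$ we have $\ell\le j-i-h\ell<2\ell$. In that layer, $j$ is interior to an arc of strength $1$, at distance at least $\ell$ from both of its boundary sides.

So every side is zero at some time during the pass. There are at most $49n/q$ operations, and (L2) gives the first claim. By (L3), a token started at $j$ is at distance at least $\ell$ from $j$ after layer $h$. Its position is a martingale over the layers, so the variance cannot decrease afterwards. ∎

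### C. Keys

**Definition 8** (Key). A key of length $N$ is a continuous map $p$ from non-consensus states to $\mathbb C^N$ with $p(\sigma x)=\omega p(x)$. It must be invariant under translations and positive scalings of $x$.

Fourier coefficients give keys. Let $1\le k<n$. Let $\zeta$ be a coordinate of $\hat x_k/\operatorname{per}(x)$, or the $k$-th Fourier coefficient of the sequence $\|e_j\|/\operatorname{per}(x)$. Choose $k'$ with $kk'\equiv1\pmod n$. Then $|\zeta|(\zeta/|\zeta|)^{k'}$, read as $0$ when $\zeta=0$, is a key of length one with the same zeros as $\zeta$.

**Lemma V.3.** *Let $\mathcal X$ be a closed set of states, invariant under translations and positive scalings. Let $p$ be a key of length $N$ that is nonzero at every non-consensus state of $\mathcal X$. For integers $B\ge1$ and $1\le\ell\le n/780$, there is a plan of $B+O(N\ell/n)$ passes of scale $\ell$. At least $B$ of them are full whenever the plan starts at a non-consensus state of $\mathcal X$.*

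*Proof.* Put $m=\lfloor n/(780\ell)\rfloor$ and $Q(X)=\sum_{k=1}^Np_k(x)X^{k-1}$. For $1\le b\le B+\lfloor N/m\rfloor$ let
$$w^b=\big(Q(bm+1),\dots,Q(bm+m)\big).$$
If $p(x)\ne0$, then $Q$ has fewer than $N$ roots, so at least $B$ of these vectors are nonzero. The states of $\mathcal X$ with mean $0$ and perimeter $1$ form a compact set. On it, the $B$-th largest of the norms $\|w^b\|$ is at least some $\eta>0$.

Pass $b$ uses $s(w^b)$ and $\vartheta=\min\{1,\|w^b\|/\eta\}$, and has zero strengths when $w^b=0$. The strengths are continuous at all non-consensus states, and they commute with $\sigma$. ∎

## VI. Finite-Time Termination and Halving in Optimal Time

A key made of all the Fourier coefficients has length of order $nd$, which is too long. Both algorithms below first simplify the polygon at small scales, so that short keys suffice at large scales.

### A. Exact Consensus

Let $\mathcal S_r$ be the set of states $x$ such that, for every affine $f:\mathbb R^d\to\mathbb R$, the cyclic sequence $f(x_j)$ has at most $2r$ sign changes, zeros being ignored. This set is closed and contains every state with at most $2r$ nonzero sides. Each round preserves it, because the new vertices lie in cyclic order on the old polygon.

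The next lemma is a discrete form of the Sturm–Hurwitz theorem.

**Lemma VI.1.** *There is a key of length at most $rd$ that is nonzero at every non-consensus state of $\mathcal S_r$.*

*Proof.* Use $\hat x_k$ for $1\le k\le R=\min\{r,(n-1)/2\}$. Let $a$ be a nonconstant coordinate of $x$, minus its mean. It has $2r'$ sign changes with $r'\le R$. Locate them at half-integers $c_1,\dots,c_{2r'}$, and put
$$g_j=\prod_k\sin\big(\pi(j-c_k)/n\big).$$
Then $g$ is a trigonometric polynomial of degree $r'$ with no zero at the integers, and the nonzero products $a_jg_j$ all have the same sign. So $\sum_ja_jg_j\ne0$. Since $a$ is real and $\hat a_0=0$, some $\hat a_k$ with $1\le k\le r'$ is nonzero. ∎

**Theorem VI.1.** *For prime $n\ge7$, an admissible algorithm on $\mathcal C_n$ brings every node exactly to the average of the inputs in $O(nd)$ rounds.*

*Proof.* Run one stage for each $\ell=1,2,4,\dots$ with $\ell\le n/780$. We claim that stage $\ell$ starts in $\mathcal S_r$ with $r=\lceil49n/\ell\rceil$. This is trivial for $\ell=1$.

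The stage applies Lemma V.3 with $\mathcal X=\mathcal S_r$, $B=1$ and the key of Lemma VI.1. It has $O(d)$ passes and takes $O(d\ell)$ rounds. Unless consensus already holds, one pass is full. After that pass at most $49n/\ell$ sides are nonzero, so the state enters $\mathcal S_{\lceil49n/(2\ell)\rceil}$ and remains there. This proves the claim.

The stages take $O(nd)$ rounds in total and end in $\mathcal S_r$ with $r=O(1)$. If $n<780$, this holds with no stages. Lemma VI.1 now gives a key $p$ of length $O(d)$. By compactness there is $\eta>0$ such that $\max_k|p_k|\ge\eta$ at all non-consensus states of $\mathcal S_r$.

The last plan has one layer for each $k$ and each $a\in\{0,\frac12\}$. This layer acts on the arc of all $n$ nodes starting at $j$, with strength
$$\min\{1,|p_k|/\eta\}\ \chi\Big(\frac n{2\pi}\arg(p_k\omega^j)-a\Big).$$
In each layer at most one $j$ has positive strength. For some $k$, $a$ and $j$ the strength is $1$, and that layer produces consensus. The plan takes $O(nd)$ rounds. By (L1), the common value is the average of the inputs. ∎

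### B. Halving the Diameter

For an integer $1\le K\le n$, let $\mathcal X_K=\{x:\operatorname{per}(x)\le8K\operatorname{diam}(x)\}$.

**Lemma VI.2.** *There is a key of length $O(Kd)$ that is nonzero at every non-consensus state of $\mathcal X_K$.*

*Proof.* Use the frequencies $1,\dots,R$ of both $x$ and $(\|e_j\|)_j$. Here $R=\min\{C_1K,(n-1)/2\}$, and $C_1$ is a large integer. Suppose that all these coefficients vanish. If $R=(n-1)/2$, then $x$ is a consensus state. Otherwise Lemma II.1 gives
$$\|x_{i+j}-x_i\|\le\operatorname{per}(x)\big(|j|/n+1/R\big),\qquad|j|<n/2.$$

Let $h=\lfloor R/2\rfloor+1$. Let $g$ be the Jackson kernel, that is, the probability vector proportional to $|\sum_{k=0}^{h-1}\omega^{jk}|^4$. Its frequencies lie in $[-R,R]$, so $\sum_jg_jx_{i+j}$ is the mean of $x$ for every $i$. The unnormalized weights are at most $\min\{h,n/(2|j|)\}^4$, and by Parseval's identity they sum to at least $\frac23nh^3$. Hence $\sum_{|j|<n/2}g_j|j|=O(n/R)$.

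It follows that $\operatorname{diam}(x)\le C_2\operatorname{per}(x)/R$ for an absolute constant $C_2$. If $C_1>8C_2$, no non-consensus state of $\mathcal X_K$ satisfies this inequality. ∎

**Lemma VI.3.** *There is an absolute constant $C_0$ with the following property. Let $1\le K\le n$, and let $x'$ be obtained from $x$ in one of two ways:*

- *by passes of scale $\ell$, at least $C_0(1+n/(K\ell))^2$ of which are full; or*
- *by at least $C_0(n/K)^2$ left rounds with all weights $\frac12$.*

*Then*
$$\operatorname{per}(x')\le K\operatorname{diam}(x)+\tfrac14\operatorname{per}(x).\tag{7}$$
*When $K=1$, the first term can be omitted.*

*Proof.* We use a standard martingale coupling (compare [21, Ch. 17]). Start two independent tokens on $\mathbb Z$ at distance $0<a\le n/K$. Their difference $Z$ changes by at most one in each round, so they have met once $Z\le0$.

In the first case, observe $Z$ at the ends of the passes. By (L3) it is a martingale with increments at most $J=294\ell$ in absolute value. By Lemma V.2, its conditional variance in each of the $B$ full passes is at least $\nu^2=\ell^2$. In the second case the same holds for each of the $B$ rounds, with $J=1$ and $\nu^2=\frac12$.

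Put $h=\nu\sqrt B$. For large $C_0$ we have $h\ge24(a+J)$. Stop the martingale when it leaves $(0,h)$, and let $Y$ be its final value plus $J$. Then $0\le Y\le2h$ and $\mathbb EY=a+J$. The probability of leaving upward is at most $(a+J)/h$. Also,
$$h^2\,\mathbb P(\text{never leaving})\le\operatorname{Var}Y\le2h(a+J).$$
So the tokens fail to meet with probability at most $3(a+J)/h\le\frac18$. Letting them move together after they meet shows that the corresponding columns of $(b_{ij})$ in (3) differ by at most $\frac14$ in $\ell_1$ norm.

Split the sides into $K$ runs of at most $\lceil n/K\rceil$ consecutive sides. In (3), replace each column by that of the first side of its run. This changes $\sum_i\|e_i'\|$ by at most $\frac14\operatorname{per}(x)$. What remains is at most $\sum_{\text{runs}}\|\sum_{j\in\text{run}}e_j\|$. This is at most $K\operatorname{diam}(x)$, and it is zero if $K=1$. ∎

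**Theorem VI.2.** *For prime $n\ge7$ and $0<\varepsilon\le\frac12$,*
$$T(\mathcal C_n,d,\varepsilon)=O\big(n\min\{d^{1/3},n\}\ln(1/\varepsilon)\big).$$

*Proof.* Write $A=n\min\{d^{1/3},n\}$. We first build, for each $1\le K\le n$, a *stage* of $O(A/K)$ rounds that achieves (7) whenever it starts in $\mathcal X_K$. Put $\ell=\lfloor n/(780Kd^{1/3})\rfloor$.

If $\ell=0$, use the second case of Lemma VI.3. This takes $O((n/K)^2)=O(A/K)$ rounds. If $\ell\ge1$, apply Lemma V.3 with the key of Lemma VI.2. Lemma VI.3 requires $B=O(d^{2/3})$ full passes, and the number of additional passes is $O(Kd\ell/n)=O(d^{2/3})$. The stage takes $O(\ell d^{2/3})=O(A/K)$ rounds.

Let $K_*$ be the largest power of two not exceeding $n$. For a power of two $K_0\le K_*$, *cycle* $K_0$ runs the stages $K_0,2K_0,\dots,K_*$ in this order. It takes $O(A/K_0)$ rounds.

*Claim.* Suppose that cycle $K_0$ starts with perimeter at most $P$. Suppose also that either $K_0=1$ or the starting diameter is at most $P/(4K_0)$. Then the cycle ends with perimeter at most $P/2$.

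Let $\Delta_K$ be the diameter at the start of stage $K$. If $K\Delta_K<P/8$ for every stage, the final perimeter is at most $n\Delta_{K_*}\le2K_*\Delta_{K_*}<P/4$. Otherwise take the first stage with $K\Delta_K\ge P/8$. It starts in $\mathcal X_K$. If $K=1$, it reduces the perimeter to at most $P/4$. If $K>1$, then $K\Delta_K\le P/4$. This is the hypothesis when $K=K_0$, and otherwise it follows from $\Delta_K\le\Delta_{K/2}$ and the minimality of $K$. Now (7) proves the claim.

Let $\Delta_0=\operatorname{diam}x(0)$, and run the cycles $K_0=K_*,K_*/2,\dots,1$. The initial perimeter is at most $4K_*\Delta_0$. By the claim and induction, cycle $K_0$ starts with perimeter at most $4K_0\Delta_0$. So after $O(A)$ rounds the perimeter is at most $2\Delta_0$.

Each further run of cycle $1$ halves this bound. After $\lceil\log_2(1/\varepsilon)\rceil$ runs the perimeter is at most $2\varepsilon\Delta_0$, and the diameter is at most $\varepsilon\Delta_0$. ∎

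Theorems VI.1 and VI.2 give the upper bound in Theorem II.1.

## VII. Applications of the Lower Bound

### A. Faster Algorithms Have Large Jumps

The lower bound cannot be avoided by allowing arbitrarily small discontinuities.

**Corollary VII.1.** *Let $n\ge7$ be prime and $d\ge2$. Suppose that an anonymous algorithm on $\mathcal C_n$ satisfies (1) and always reduces the diameter by a factor $4$ in $T$ rounds. Suppose that $T$ is below the lower bound proved in Section III for $\varepsilon=\frac12$. Then there are arbitrarily close inputs, with entries in the unit ball, whose states differ by more than $1/(32T)$ at some node and some time $t\le T$.*

*Proof.* Put $\eta=1/(32T)$ and suppose that the conclusion fails. Then for some $0<\delta\le\eta$, the polygons $z(t;v)$ of Theorem III.1 satisfy
$$|z_j(t;v)-z_j(t;v')|\le2\eta\qquad\text{whenever }\|v-v'\|\le\delta\text{ and }t\le T.$$
The smoothing (4), with $\mathbf U=\omega^{-1}\sigma$, gives continuous $\tilde z(t;v)$ that satisfy (5) and lie within $2\eta$ of $z(t;v)$ at every node.

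Put $\bar z(0)=z(0)$. Let $\bar z_j(t+1)$ be the point of the segment $[\bar z_{j-1}(t),\bar z_j(t)]$ nearest to $\tilde z_j(t+1)$, and keep $\bar z$ constant after time $T$. The distance from $\bar z$ to $z$ grows by at most $4\eta$ per round. Hence, for every $v$,
$$\operatorname{diam}\bar z(T)\le\tfrac14\operatorname{diam}z(0)+8\eta T\le\tfrac12\operatorname{diam}z(0).$$
But $\bar z$ is continuous and satisfies (1) and (5), which is all that the proof of Theorem III.1 uses. The bound $T\ge n/3$ needs only (1). So $T$ obeys the lower bound, a contradiction. ∎

### B. Two-Way Links

**Proposition VII.1.** *Consider the undirected ring with a prime number $n\ge7$ of nodes. Let $L<n/4$ and $B$ be positive integers with $B(n-1)<\lfloor d/2\rfloor$. Every admissible algorithm has a non-consensus input with*
$$\operatorname{diam}x(BL)\ge\cos^B(2\pi L/n)\operatorname{diam}x(0).$$
*In particular, exact consensus needs $\Omega(d)$ rounds when $d\ge2n$, and halving needs $\Omega(n^2)$ rounds when $d\ge n^3$.*

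*Proof.* Use the inputs $\omega^jv$ again. By (5), replacing $v$ by $\omega v$ multiplies $\hat z_k(t;v)$ by $\omega^{k-1}$. Lemma III.2 gives $v$ with $\hat z_k(bL;v)=0$ for all $k\ne1$ and $1\le b\le B$. Thus $z_j(bL)=c_b\omega^j$, with $c_0=1$. By (1),
$$c_{b+1}\in c_b\cdot co\{\omega^j:|j|\le L\},$$
so $|c_{b+1}|\ge|c_b|\cos(2\pi L/n)$. For the first special case take $L=\lfloor n/4\rfloor$ and $B$ maximal. For the second take $L=1$ and $B=\lfloor n^2/60\rfloor$; the claim is trivial if $B=0$. ∎

## VIII. Conclusion

In this article we showed that dimension slows down every deterministic anonymous algorithm that is continuous and moves within local convex hulls. On prime directed rings, exact consensus takes $\Theta(nd)$ rounds and halving takes $\Theta(n\min\{d^{1/3},n\})$ rounds. The delay comes from breaking symmetry continuously, and it remains when every node knows all the inputs.

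Several cases are not settled. At intermediate tolerances the two bounds of Theorem II.1 can differ by a factor of order $\lambda^{1/3}$. The ring results assume that $n$ is prime. The matching ring algorithms use side messages and knowledge of $n$, and have large constants. On general digraphs our upper bound covers every positive tolerance, but not exact consensus.
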